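# A Distributed 0.633-Approximation for Multi-Robot Task Assignment with Deadlines and Unequal Task Durations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Luo, Chakraborty and Sycara gave an almost-optimal distributed auction for assigning unit-duration tasks with deadlines to robots. We remove the assumption on durations, at the price of a constant factor that is unavoidable unless P = NP. Durations and nonnegative payoffs may depend on both the robot and the task. Each robot has a time budget, and tasks may be left undone. We give a randomized polynomial-time distributed algorithm that respects all deadlines and budgets and has expected payoff at least 0.633 times the optimum. To our knowledge, the best earlier guarantees were 1/2 for distributed algorithms and $1-1/e\approx0.6321$ for centralized ones. The new ingredient is a rounding rule that coordinates the robots through random countdowns on the tasks, without changing the distribution of any single robot's claims.**

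## I. INTRODUCTION

A team of robots that unloads freight or clears debris must decide who does what before each deadline. The time a job takes usually depends on the object to be moved and on the robot that moves it. Each robot knows only its own costs, so the team should reach its decision by exchanging messages.

The main theorem of Luo, Chakraborty and Sycara [1, Theorem 3] shows that a distributed auction comes arbitrarily close to the optimum when every task takes one unit of time. They asked what can be guaranteed for unequal durations, and later obtained half of the optimum [2]. Almost-optimality cannot be kept: the problem then contains the generalized assignment problem (GAP), for which a ratio above 10/11 is NP-hard to achieve [3].

We study the following problem. *Robot $r_i$ needs time $\tau_{ij}$ for task $t_j$ and earns $a_{ij}\ge0$ by doing it. Starting at time 0, it performs tasks one at a time without interruption, and must stop by time $N_i$. Task $t_j$ may be done by at most one robot and must end by its deadline $d_j$. Maximize the total payoff.* Unlike [1], we allow tasks to remain undone, because with unequal durations it is NP-hard even to decide whether all can be done.

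Our main result, Theorem 3, is a distributed algorithm with expected ratio 0.633. The gain over $1-1/e$ is small, but it shows that this ratio is not the limit in the presence of deadlines. For unit durations, the guarantee of [1] remains the stronger one.

## II. RELATED WORK

With unit durations the problem is a bipartite matching problem. It can be solved by auctions [1], [4], and two parties can solve it exactly with near-linear communication [5].

For unequal durations, the separable assignment framework of Fleischer et al. [6] gives a centralized ratio of $1-1/e-\varepsilon$. Feige and Vondrák [7] exceeded $1-1/e$ for GAP, which has no task deadlines, by a constant far smaller than ours. Theirs is the closest result, and we follow them in treating concentrated and spread-out fractional solutions by different rules. Im, Li and Moseley [8] exceeded $1-1/e$ for scheduling with time windows, but with equal payoffs and identical machines.

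Several of our tools are borrowed:

- The price update is online gradient descent [9].
- Thinning bids to equalize their probabilities is standard in contention resolution [10].
- The countdowns are a variant of systematic sampling [11].
- Lemma 6 refines the tensorization argument for maximal correlation [12].

The principle that spread-out fractional solutions are easier to round also underlies the online matching algorithm of [13].

## III. PROBLEM FORMULATION

There are $n_r$ robots and $n_t$ tasks, with rational data and $\tau_{ij}>0$. Robot $r_i$ knows $n_r$, the deadlines, and its own $N_i$, $\tau_{ij}$ and $a_{ij}$. The robots communicate over a spanning tree of a fixed connected network.

A *placement* of $t_j$ on $r_i$ is an interval $[s,s+\tau_{ij})\subseteq[0,\min(d_j,N_i))$. A *schedule* for $r_i$ is a set of disjoint placements of distinct tasks. An assignment is *feasible* if it gives each robot a schedule and uses no task twice. Let OPT be the largest payoff of a feasible assignment.

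A *fractional assignment* puts weights $x_e\ge0$ on finitely many placements $e$. Writing $x_{ij}$ for the total weight of the placements of $t_j$ on $r_i$, we require

$$\sum_i x_{ij}\le1\quad\text{for every task } t_j, \tag{1}$$

$$\sum_{e\text{ on }r_i,\ e\ni z}x_e\le1\quad\text{for every robot } r_i \text{ and time } z. \tag{2}$$

Its value is $\sum_{i,j}a_{ij}x_{ij}$.

Let $a$ be the largest payoff of a robot–task pair that has a placement, so that $a\le\mathrm{OPT}$. We assume $a>0$ and fix $\varepsilon=10^{-5}$.

## IV. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

### A. Basic Idea and Concepts

The robots first compute a fractional assignment. Each then *claims* the tasks of a random schedule, and each task goes to the claimant with the highest payoff. Independent claims achieve the ratio $1-1/e$, and do better unless the $x_{ij}$ are small.

For small $x_{ij}$ we make duplicate claims less likely. Each task carries a random *countdown*. The robots take turns, and each sweeps through its own time axis. When it is free for a task, it may *bid*, which lowers the countdown by a small amount. It claims the task if the countdown runs out. The countdown is then increased by an independent *gap*, distributed as $3/5$ plus an exponential variable of mean $2/5$.

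Initial countdowns are independent, with distribution function

$$H(z)=\begin{cases}z,&0\le z\le 3/5,\\ 1-\tfrac25e^{-(5z-3)/2},&z>3/5.\end{cases}$$

Different robots meet the tasks in different orders, and their bids depend on their earlier claims. Nevertheless, we show that every robot finds the countdowns independent and distributed according to $H$.

### B. Distributed Algorithm Design

*Stage 1: fractional assignment.* All prices $p_j$ start at zero. Put $K=\lceil(n_rn_t/\varepsilon)^2\rceil$ and $\eta=\varepsilon a/(n_tn_r^2)$. The robots repeat the following $K$ times.

1. Each robot records a schedule whose net payoff $\sum_j(a_{ij}-p_j)$ is at least $1-\varepsilon$ times the best possible. This is single-machine sequencing with deadlines, for which Sahni [14] gives a fully polynomial approximation scheme.
2. The robots count the number $n_j$ of these schedules that contain $t_j$.
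3. Each $p_j$ is replaced by the point of $[0,a]$ nearest to $p_j+\eta(n_j-1)$.

Let $\bar n_j$ be the average of $n_j$ over the rounds. For a placement $e$ of $t_j$ on $r_i$, let $x_e$ be the fraction of rounds in which $r_i$ used $e$, divided by $\max(1,\bar n_j)$. Then (1) and (2) hold.

*Stage 2: claims.* The root of the tree selects Rule A with probability $67/68$ and Rule B otherwise. All robots follow the selected rule.

Under **Rule A**, each robot independently picks one of its $K$ recorded schedules uniformly at random and claims its tasks.

Under **Rule B**, the countdowns are passed through $r_1,\dots,r_{n_r}$, and each robot runs Algorithm 1 once. The parameters are

$$y_{ij}=\min\left(x_{ij},\tfrac1{64}\right),\qquad \phi=\tfrac3{16},\qquad \kappa_{ij}=\frac{4y_{ij}}{5\phi}\le\frac1{15}.$$

Each robot orders its placements by starting time, breaking ties in a fixed way.

**Algorithm 1** Sweep of robot $r_i$

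1. Independently for each task with $x_{ij}>0$, draw one of its placements $e$ with probability $x_e/x_{ij}$, and mark it with probability $q_e$.
2. Set $F=0$.
3. For each marked placement $[s,s+\tau_{ij})$ in order, if $F\le s$:
   - *Bid:* subtract $\kappa_{ij}$ from the countdown of $t_j$.
   - If that countdown is now at most 0, *claim* $t_j$ in this placement, set $F=s+\tau_{ij}$, and add a fresh gap to the countdown.

It remains to choose the numbers $q_e$. The *isolated sweep* is Algorithm 1 with each bid on $t_j$ succeeding independently with probability $\kappa_{ij}$. To *mute* a task is to make all bids on it fail.

For a placement $e$ of $t_j$ starting at $s$, consider the isolated sweep with $t_j$ muted. Let $f_e$ be the probability that $F\le s$ after the placements preceding $e$ have been processed. This depends only on the marking probabilities of those placements.

The robot treats its placements in order. It estimates $f_e$ by simulation, obtaining $\hat f_e$, and sets $q_e=\phi/\max(\phi,\hat f_e)$. We call this calibration *accurate* if $f_e\le\hat f_e\le(1+\varepsilon)f_e$ for all placements of all robots.

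*Stage 3: conflicts.* Each claimed task goes to a claimant with the largest $a_{ij}$, and the other claimants drop it.

### C. Performance Analysis

We establish feasibility and termination first, and then bound the payoff.

**Lemma 1:** The output is always feasible.

*Proof:* Under Rule A the claims of a robot form a recorded schedule. Under Rule B they concern distinct tasks, and the test $F\le s$ makes them disjoint. After Stage 3 no task is used twice. ■

**Lemma 2:** Let $e$ be a placement of $t_j$ on $r_i$. If the estimates for the placements preceding $e$ are accurate, then $f_e\ge\phi$. Under accurate calibration, the isolated sweep bids on each task with $x_{ij}>0$ with probability in $[(1-\varepsilon)\phi,\phi]$.

*Proof:* We use induction along the order. If $e$ is drawn, no other placement of $t_j$ is drawn, so the conditional probability of a bid is $q_ef_e$. If $f_e\ge\phi$ and $\hat f_e$ is accurate, this lies in $[(1-\varepsilon)\phi,\phi]$. In that case $e$ is claimed with probability at most

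$$\frac{x_e}{x_{ij}}\,\phi\,\kappa_{ij}=\frac45\,\frac{y_{ij}}{x_{ij}}\,x_e. \tag{3}$$

To bound $f_e$, run the isolated sweep up to $e$ with and without muting $t_j$, using the same random choices. The runs agree unless the unmuted one claims $t_j$. By (3) for the preceding placements, this has probability at most $\frac45y_{ij}\le\frac1{80}$.

In the unmuted run, $F>s$ requires a claimed placement containing $s$. By (2) and (3), this has probability at most $\frac45$. Hence $f_e\ge1-\frac45-\frac1{80}=\phi$. ■

**Theorem 1:** The algorithm uses polynomial local computation, $O(n_r^2n_t^2)$ aggregations of $O(n_t)$ numbers over the tree, and at most one pass of the countdowns through the robots. Its calibration is accurate with probability at least $1-\varepsilon$.

*Proof:* Stage 1 has $K$ rounds and produces at most $Kn_rn_t$ placements. While the earlier estimates are accurate, Lemma 2 gives $f_e\ge3/16$. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log(Kn_rn_t/\varepsilon))$ simulations per placement suffice. Computing $a$ and carrying out Stage 3 take one aggregation each. ■

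**Lemma 3:** The fractional assignment has value at least $(1-2\varepsilon)\mathrm{OPT}$.

*Proof:* In round $k$, let $P^k$ be the total payoff of the recorded schedules, $p^k$ the price vector, and $g^k=(n_j-1)_j$. Comparing each robot's schedule with its schedule in an optimal assignment shows that the total net payoff is at least $(1-\varepsilon)(\mathrm{OPT}-\sum_jp^k_j)$. Therefore

$$P^k-\langle p^k,g^k\rangle\ge(1-\varepsilon)\mathrm{OPT}.$$

For any $p\in[0,a]^{n_t}$, the price update satisfies

$$\|p^{k+1}-p\|^2\le\|p^k-p\|^2-2\eta\langle p-p^k,g^k\rangle+\eta^2n_tn_r^2.$$

Summing over the rounds gives

$$\frac1K\sum_k\langle p-p^k,g^k\rangle\le\frac{n_ta^2}{2\eta K}+\frac{\eta n_tn_r^2}{2}\le\varepsilon a .$$

Take $p_j=a$ when $\bar n_j>1$, and $p_j=0$ otherwise. Since $a\le\mathrm{OPT}$,

$$\frac1K\sum_kP^k-a\sum_j(\bar n_j-1)_+\ge(1-2\varepsilon)\mathrm{OPT}.$$

Dividing the weights of $t_j$ by $\max(1,\bar n_j)$ loses at most $a(\bar n_j-1)_+$, which proves the claim. ■

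Now fix a task $t_j$ and a set $Q$ of robots, and put

$$m=\sum_{i\in Q}x_{ij}\le1,\qquad v=\sum_{i\in Q}x_{ij}^2\le1.$$

Let $P_A$ and $P_B$ be the probabilities that some robot of $Q$ claims $t_j$ under Rules A and B, respectively.

**Lemma 4:** $P_A\ge1-e^{-m}+v/(2e)$.

*Proof:* The robots claim $t_j$ independently, with probabilities at least $x_{ij}$. By Cauchy–Schwarz, $\sum_{i\in Q}x_{ij}^3\ge v^2$. Hence

$$1-P_A\le\prod_{i\in Q}(1-x_{ij})\le e^{-m-v/2-v^2/3}\le e^{-m}(1-v/2).$$

The last step uses $\ln(1-z)\ge-z-z^2$ for $0\le z\le1/2$. Finally, $e^{-m}\ge1/e$. ■

For Rule B, fix an accurate calibration. Let $\omega_i$ denote the draws and marks made by $r_i$ in line 1 of Algorithm 1.

We represent each countdown by a *tape*: a stationary renewal process on the real line with the gap distribution above, together with a head initially at 0. The countdown is the distance from the head to the next point. A bid moves the head right by $\kappa_{ij}$ and succeeds if the head passes a point. We always view a tape from its current head, and call its restriction to $(-\infty,0]$ its *past*.

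Since the mean gap is 1, standard renewal theory [15, Ch. 4] gives the following facts.

- **(T1)** The law of a tape is invariant under deterministic shifts. The distance to its first positive point has distribution function $\int_0^z\Pr(\text{gap}>w)\,dw=H(z)$.
- **(T2)** For $\kappa<3/5$, the window $(0,\kappa]$ contains at most one point, and contains one with probability $\kappa$.
- **(T3)** Given the past, that probability is at most $1-e^{-5\kappa/2}$. Indeed, the remaining distance is a nonnegative constant plus an exponential variable of mean $2/5$.

**Lemma 5:** Run Rule B, possibly with one task muted for all robots. At the start of the turn of $r_i$:

(a) The unmuted tapes are independent, have the stationary law, and are independent of $(\omega_1,\dots,\omega_{n_r})$.

(b) All earlier bids are determined by $\omega_1,\dots,\omega_{i-1}$ and the pasts of the unmuted tapes.

*Proof:* (a) Condition on all the $\omega$'s, and suppose the statement holds before some robot's turn. List the tapes in the order in which this robot considers them. The $l$-th tape is shifted by an amount determined by the first $l-1$ unshifted tapes.

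Conditional on those tapes, the shifted $l$-th tape has the stationary law, by (T1). The first $l-1$ shifted tapes are functions of the same conditioning data. So the shifted tapes are again independent and stationary, and (a) follows by induction.

(b) We reconstruct the sweep of $r_{i-1}$ in its own order. Whether it bids on $t_k$ is determined by $\omega_{i-1}$ and the outcomes already reconstructed. If it bids on an unmuted task, the bid succeeds exactly when the current tape has a point in $(-\kappa_{i-1,k},0]$.

This recovers all its bids, hence all its shifts, and hence the pasts before its turn. Repeat for $r_{i-2},\dots,r_1$. ■

By (a) and (T2), each robot's sweep has the law of its isolated sweep. The next lemma limits the dependence between robots.

**Lemma 6:** Run Rule B with $t_j$ muted. Let $Y$ indicate that $r_i$ bids on $t_j$, and let $X$ be any function of the bids of the earlier robots. Then

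$$\operatorname{Cov}(X,Y)\le\rho\sqrt{\operatorname{Var}X\operatorname{Var}Y},\qquad\rho^2=3/130.$$

*Proof:* The index $k$ ranges over the tasks other than $t_j$ with $\kappa_k:=\kappa_{ik}>0$. At the start of the turn of $r_i$, let $A_k$ indicate a point in the window $(0,\kappa_k]$ of tape $k$. Put

$$\chi_k=\frac{A_k-\kappa_k}{\sqrt{\kappa_k(1-\kappa_k)}},\qquad\chi_S=\prod_{k\in S}\chi_k,\qquad\bar Y=Y-\mathbb EY.$$

By Lemma 5(a), the $\chi_S$ are orthonormal and independent of $\omega_i$. Since $Y$ is a function of $\omega_i$ and the $A_k$, we can write $\bar Y=\sum_Sc_S(\omega_i)\chi_S$. Let $\bar c_S=\mathbb E\,c_S(\omega_i)$, and note that $\bar c_\emptyset=0$.

*Step 1: conditioning on the past.* Let $\mathcal P$ be generated by the pasts of the unmuted tapes and by $\omega_1,\dots,\omega_{i-1}$. The variables $\xi_k=\mathbb E[\chi_k\mid\mathcal P]$ are independent and have mean zero. By (T2) and (T3),

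$$\mathbb E\xi_k^2\le\frac{\kappa_k(1-e^{-5\kappa_k/2})-\kappa_k^2}{\kappa_k(1-\kappa_k)}=1-\frac{e^{-5\kappa_k/2}}{1-\kappa_k}.$$

The right side increases on $[0,1/15]$, so it is at most $1-\frac{15}{14}e^{-1/6}<\theta:=0.094$.

Given $\mathcal P$, the $A_k$ and $\omega_i$ remain independent, and the law of $\omega_i$ is unchanged. Thus $\mathbb E[\bar Y\mid\mathcal P]=\sum_S\bar c_S\prod_{k\in S}\xi_k$, and

$$\operatorname{Var}\mathbb E[Y\mid\mathcal P]\le\sum_{l\ge1}\theta^l\sum_{|S|=l}\bar c_S^{\,2}. \tag{4}$$

*Step 2: few windows are read.* Let $W_k$ indicate a bid of $r_i$ on $t_k$. In the isolated sweep, muting $t_j$ changes the run with probability at most $1/80$, by (3). So Lemma 2 gives $\mathbb EW_k\le\phi+\frac1{80}=\frac15$.

The draws $\omega_i$ fix an order on the tasks. The indicator $W_k$ depends only on $\omega_i$ and the $A_{k'}$ with $k'$ preceding $k$. Hence the variables $W_k\chi_k$ are orthogonal, with squared norms at most $1/5$. Bessel's inequality gives, for every square-integrable $G$,

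$$\sum_k(\mathbb E[GW_k\chi_k])^2\le\tfrac15\,\mathbb EG^2. \tag{5}$$

*Step 3: bounding each level.* Fix $l\ge1$. Write $U\prec T$ if every member of $U$ precedes every member of $T$ in the order given by $\omega_i$. For $|T|=l-1$, define

$$G_T=\sum_{U\prec T}c_{U\cup T}(\omega_i)\chi_U .$$

Equivalently, $G_T$ is the conditional expectation of $\bar Y\chi_T$ given $\omega_i$ and the $A_k$ with $\{k\}\prec T$. We use three properties of these variables.

First, for fixed $\omega_i$, a set has at most one representation $U\cup T$ of this kind. Hence $\sum_T\mathbb EG_T^2\le\operatorname{Var}Y$.

Second, exactly one member of a set $S$ of size $l$ precedes the others. Hence

$$\bar c_S=\sum_{k\in S}\mathbb E[G_{S\setminus\{k\}}\chi_k].$$

Third, $\mathbb E[G_T\chi_k]=\mathbb E[G_TW_k\chi_k]$ for $k\notin T$. To see this, fix $\omega_i$ and the $A_{k'}$ preceding $k$, and suppose that $W_k=0$. If $\{k\}\prec T$, then $Y$ does not depend on $A_k$, so neither does $G_T$. Otherwise $G_T$ does not involve $A_k$ at all. In both cases $G_T\chi_k$ has conditional mean zero.

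These properties, Cauchy–Schwarz and (5) give

$$\sum_{|S|=l}\bar c_S^{\,2}\le l\sum_T\sum_{k\notin T}(\mathbb E[G_TW_k\chi_k])^2\le\frac l5\operatorname{Var}Y.$$

Substituting into (4),

$$\operatorname{Var}\mathbb E[Y\mid\mathcal P]\le\frac{\theta}{5(1-\theta)^2}\operatorname{Var}Y\le\frac3{130}\operatorname{Var}Y.$$

By Lemma 5(b), $X$ is $\mathcal P$-measurable, so $\operatorname{Cov}(X,Y)=\operatorname{Cov}(X,\mathbb E[Y\mid\mathcal P])$. Cauchy–Schwarz completes the proof. ■

**Theorem 2:** Under accurate calibration,

$$P_B\ge0.698-0.93(1-m)-12.25\,v-\varepsilon m .$$

*Proof:* We drop the index $j$. In the run with $t_j$ muted, let $z_i\in\{0,\kappa_i\}$ be the amount that $r_i$ bids on $t_j$. Put $Z_i=z_1+\dots+z_i$ and $Z=Z_{n_r}$. By Lemmas 2 and 5,

$$(1-\varepsilon)\tfrac45y_i\le\mathbb Ez_i\le\tfrac45y_i,\qquad\operatorname{Var}z_i\le\kappa_i^2\phi(1-\phi)=\tfrac{13}3\left(\tfrac45y_i\right)^2=:\sigma_i^2.$$

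*Step 1: reduction to $Z$.* The initial countdown $C$ of $t_j$ is independent of the muted run. The true run agrees with the muted run until $t_j$ is first claimed. So $r_i$ is the first claimant exactly when $Z_{i-1}<C\le Z_i$.

The function $L(z)=z-H(z)$ is nondecreasing, with $L(0)=0$. Consequently

$$P_B\ge\sum_{i\in Q}\mathbb E[H(Z_i)-H(Z_{i-1})]\ge\sum_{i\in Q}\mathbb Ez_i-\mathbb EL(Z). \tag{6}$$

*Step 2: the variance of $Z$.* Lemma 6 gives

$$\operatorname{Var}Z_i\le\operatorname{Var}Z_{i-1}+2\rho\sigma_i\sqrt{\operatorname{Var}Z_{i-1}}+\sigma_i^2 .$$

By induction, $\sqrt{\operatorname{Var}Z}\le\rho\sum_i\sigma_i+(\sum_i\sigma_i^2)^{1/2}$.

Put $u=\sum_{i\in Q}(x_i-y_i)$ and $\mu=\frac45(1-u)$. By (1), $\mathbb EZ\le\frac45\sum_iy_i\le\mu$, and so $\rho\sum_i\sigma_i\le\mu/\sqrt{10}$. The robots outside $Q$ contribute at most $(1-m)/64$ to $\sum_iy_i^2$. Using $(\alpha+\beta)^2\le\frac54\alpha^2+5\beta^2$, we obtain

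$$\operatorname{Var}Z\le\frac{\mu^2}8+\frac{208}{15}\left(\sum_{i\in Q}y_i^2+\frac{1-m}{64}\right). \tag{7}$$

*Step 3: a quadratic bound on $L$.* We claim that $L(z)\le\frac35(z-\frac12)^2$ for $z\ge0$. For $z\le3/5$ we have $L(z)=0$. For $z=(3+2w)/5$ with $w\ge0$, the claim is equivalent to

$$h(w):=0.24w^2-0.88w+1.015-e^{-w}\ge0 .$$

The function $h$ is concave up to $w_0=\ln(25/12)\approx0.734$ and convex afterwards. We have $h(1.22)>0.003$ and $0<h'(1.22)<0.001$, so the tangent at $1.22$ shows that $h>0$ on $[w_0,\infty)$. Since $h(0)>0$, concavity covers $[0,w_0]$.

Monotonicity of $L$ now gives

$$\mathbb EL(Z)\le\mathbb EL(Z+\mu-\mathbb EZ)\le\tfrac35\left((\mu-\tfrac12)^2+\operatorname{Var}Z\right).$$

Also $\sum_{i\in Q}\mathbb Ez_i\ge\frac45(m-u)-\varepsilon m$. Inserting these bounds and (7) into (6) yields

$$P_B\ge0.698-0.93(1-m)-\varepsilon m-\Big(0.416u+0.432u^2+8.32\sum_{i\in Q}y_i^2\Big). \tag{8}$$

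*Step 4: the bracket in (8) is at most $12.25v$.* For $x>0$ we have $(x-\frac1{64})_+/x\le16x$. Cauchy–Schwarz and $m\le1$ therefore give

$$u^2\le\sum_{i\in Q:\,x_i>0}\frac{(x_i-y_i)^2}{x_i}\le16\sum_{i\in Q}x_i(x_i-y_i).$$

We can now compare the two sides robot by robot. A robot with $x_i\le1/64$ contributes $8.32x_i^2$. A robot with $x_i=w/64$ and $w>1$ contributes at most

$$\frac{0.108w^2+0.308w-0.286}{64}\le\frac{0.191w^2}{64}\le12.25x_i^2 .$$

The first inequality holds because $0.308^2<4\cdot0.083\cdot0.286$. ■

Rule A gains in proportion to $v$, while Rule B loses in proportion to $v$. The mixture in Stage 2 balances the two.

**Theorem 3:** For arbitrary robot-dependent durations, nonnegative payoffs, deadlines and time budgets, with tasks allowed to remain undone, the algorithm returns a feasible assignment of expected payoff at least $0.633\cdot\mathrm{OPT}$.

*Proof:* Suppose the calibration is accurate, and let $P=(67P_A+P_B)/68$. We show that

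$$P\ge(0.63308-\varepsilon)\,m \tag{9}$$

for every task and every set $Q$.

If $m\le1/2$, Lemma 4 gives $P\ge\frac{67}{68}(m-m^2/2)\ge0.73m$.

Now let $m\ge1/2$. Since $67/(2e)>12.25$, Lemma 4 and Theorem 2 give $P\ge\psi(m)-\varepsilon m$, where

$$\psi(m)=\frac{67(1-e^{-m})+0.698-0.93(1-m)}{68}.$$

The function $\psi$ is concave, with $\psi(1/2)>0.39$ and $\psi(1)>0.63308$. This proves (9).

For $b\ge0$, task $t_j$ earns more than $b$ exactly when a robot of $Q=\{i:a_{ij}>b\}$ claims it. Integrating (9) over $b$ shows that its expected payoff is at least $0.63307\sum_ia_{ij}x_{ij}$. By Theorem 1 and Lemma 3, the expected total payoff is at least

$$(1-\varepsilon)(1-2\varepsilon)\cdot0.63307\cdot\mathrm{OPT}\ge0.63305\cdot\mathrm{OPT}.$$

Finally, exact real countdowns are not needed. By Lemma 5(a), every countdown has density at most 1 at the start of every turn. Keeping $O(\log(n_rn_t/\varepsilon))$ binary digits therefore reproduces all claims with probability at least $1-\varepsilon$. This costs at most $\varepsilon\cdot\mathrm{OPT}$ more. Feasibility is Lemma 1. ■

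Setting every deadline to $\max_iN_i$ gives the following special case.

**Corollary 1:** The maximum generalized assignment problem has a randomized polynomial-time algorithm with expected approximation ratio 0.633.

## V. SUMMARY

We extended distributed task assignment with deadlines from unit durations to arbitrary robot-dependent durations, with optional tasks. The algorithm always meets deadlines and time budgets, runs in polynomial time, and earns at least 0.633 of the optimum in expectation. The result is theoretical: the constants in the running time are large, and we report no simulations.

*Future work:* The main loss in the analysis comes from adding up worst-case correlations in (7), so a sharper variance bound would raise the ratio. Release times are another open direction. Stages 2 and 3 apply to them unchanged, but Stage 1 would need a suitable single-robot algorithm.

## REFERENCES

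[1] L. Luo, N. Chakraborty, and K. Sycara, "Distributed algorithm design for multi-robot task assignment with deadlines for tasks," in *Proc. ICRA*, 2013.

[2] L. Luo, N. Chakraborty, and K. Sycara, "Distributed algorithms for multirobot task assignment with task deadline constraints," *IEEE Trans. Automation Science and Engineering*, vol. 12, no. 3, pp. 876–888, 2015.

[3] D. Chakrabarty and G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM J. Computing*, vol. 39, 2010.

[4] D. P. Bertsekas, "The auction algorithm: A distributed relaxation method for the assignment problem," *Annals of Operations Research*, vol. 14, pp. 105–123, 1988.

[5] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, "Nearly optimal communication and query complexity of bipartite matching," in *Proc. FOCS*, 2022.

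[6] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," in *Proc. SODA*, 2006.

[7] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of 1 − 1/e," in *Proc. FOCS*, 2006.

[8] S. Im, S. Li, and B. Moseley, "Breaking 1 − 1/e barrier for nonpreemptive throughput maximization," *SIAM J. Discrete Mathematics*, vol. 34, 2020.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[10] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Computing*, vol. 43, 2014.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, vol. 20, 1949.

[12] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Applied Mathematics*, vol. 28, 1975.

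[13] J. Blikstad, O. Svensson, R. Vintan, and D. Wajc, "Online edge coloring is (nearly) as easy as offline," in *Proc. STOC*, 2024.

[14] S. Sahni, "Algorithms for scheduling independent tasks," *J. ACM*, vol. 23, 1976.

[15] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vol. I, 2nd ed. Springer, 2003.
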